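\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Rolling the Cube: A Search-Free Lower Bound of 20\\ for Kochen--Specker Sets in $\R^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why must a Kochen--Specker (KS) set in $\R^3$ be large? How much of the answer can a reader check by hand?
Li and Ganesh showed that such a set needs at least 25 vectors, with certificates for 2.2 million basis structures.
We give a short proof of a weaker bound: \emph{every KS set in $\R^3$ has at least 20 vectors}. \textbf{We do not reach 25.} Orders 20--24 still depend on computer search.
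Our proof enumerates no graphs and uses no earlier computation. A randomly rotated cube shows that every KS set in $\R^3$ has at least 40 orthogonal pairs. Euler's formula shows that a minimum KS set with at most 19 vectors has at most 40. A local relabelling excludes equality. The numerical work consists of a few values of elementary functions.
To our knowledge, every earlier proof of a bound of 18 or more uses exhaustive search.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An exhaustive search can show that an object does not exist, and a verified checker can make that conclusion reliable. The cases may still be excluded for many unrelated reasons. A counting argument gives one reason for all of them.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}\small
\textbf{Key question.} How much of the lower bound of 25 for KS sets in $\R^3$ follows from an argument that (i)~lists no candidate graphs and (ii)~tests no graph for embeddability?
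\end{minipage}}
\end{center}

\paragraph{The problem.} A KS set is a finite set of directions that admits no consistent assignment of zeros and ones (Section~\ref{sec:bg}). Kochen and Specker~\cite{ks} built the first one. Conway and Kochen found one with 31 vectors~\cite{peres}. Li and Ganesh~\cite{lg} proved that 25 vectors are necessary in $\R^3$, and Bu, Wu and Xu~\cite{bwx} extended this to $\mathbb{C}^3$. Both proofs are large computations.

\paragraph{Two obstacles.} First, the usual combinatorial restrictions stop working early. There is an uncolourable graph on 17 vertices with no 4-cycle~\cite{aow,uw}, so a proof must use more geometry. Second, the known averaging argument is weak. It rotates the vectors into a colourable region of the sphere, and it gives a bound of 10~\cite{wc}.

\paragraph{Our approach.} We try three assignments at once, one for each pair of opposite faces of a cube. An orthogonal pair that lands in a single pair of faces spoils at most two of the three assignments. A KS set must therefore have two such pairs in every position of the cube. Each orthogonal pair lands this way about one time in twenty, so a KS set needs about forty orthogonal pairs. We compare this with the number of pairs that fit in the real projective plane.

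\paragraph{Results.} The comparison excludes every order up to 19 (Theorem~\ref{thm:main}). Our aim was a simpler proof of the full bound of 25, and we fall short of it by five orders. Table~\ref{tab:position} places the result among earlier bounds.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{An edge bound}: every KS set in $\R^3$ has at least 40 orthogonal pairs (Section~\ref{sec:cube}).
\item \textbf{A search-free lower bound of 20} on the number of vectors (Sections~\ref{sec:cross} and~\ref{sec:main}).
\item \textbf{A constraint on the remaining orders}: a minimum KS set in $\R^3$ with 20--24 vectors would have an orthogonality graph that is 3-colourable after the deletion of two edges (Section~\ref{sec:rest}).
\end{enumerate}

\begin{table}[t]
\caption{Lower bounds on the number of vectors of a KS set in $\R^3$.}
\label{tab:position}
\centering\small
\begin{tabular}{lclc}
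\toprule
 & bound & method & search-free\\
\midrule
Arends, Ouaknine, Wampler~\cite{aow} & 18 & graph enumeration & no\\
Uijlen, Westerbaan~\cite{uw} & 22 & graph enumeration & no\\
Kirchweger et al.~\cite{kps}; Li et al.~\cite{lbg} & 24 & SAT search & no\\
Li, Ganesh~\cite{lg} & 25 & basis structures, SAT, Lean & no\\
Bu, Wu, Xu~\cite{bwx} & 25 & enumeration, exact geometry & no\\
Williams, Constantin~\cite{wc} & 10 & random rotation & yes\\
\midrule
this paper & 20 & random rotation, Euler's formula & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}
\label{sec:bg}

\paragraph{KS sets.} We identify a nonzero vector of $\R^3$ with the line that it spans, and call this line a \emph{ray}. Rays are the points of the real projective plane. The \emph{orthogonality graph} of a finite set $V$ of rays joins two rays when they are orthogonal. A \emph{010-colouring} is a map $f:V\to\{0,1\}$ whose ones form an independent set that meets every triangle. The set $V$ is a \emph{KS set} if it has no 010-colouring. Throughout,
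\[
n=|V|,\qquad e=\text{number of edges},\qquad d_u=\text{degree of }u,\qquad k=\#\{u: d_u\in\{4,5\}\}.
\]
We call $n$ the \emph{order}. We need two standard facts~\cite{aow,uw}.

\begin{lemma}\label{lem:basic}
Each edge of an orthogonality graph in $\R^3$ lies in at most one triangle. In a KS set of minimum order, every vertex has degree at least~3.
\end{lemma}

\begin{proof}
Only one ray is orthogonal to two given distinct rays. This proves the first claim. For the second, suppose that $d_u\le2$, and take a 010-colouring $f$ of $V\setminus\{u\}$. If $u$ lies in no triangle, put $f(u)=0$. Otherwise the neighbours of $u$ are two adjacent vertices $a,b$, and we put $f(u)=1-f(a)-f(b)$. In both cases we have coloured $V$, a contradiction.
\end{proof}

\paragraph{Previous searches.} The searches in Table~\ref{tab:position} generate uncolourable graphs and show that no rays realise them. Li and Ganesh~\cite{lg} list the hypergraphs of bases first and complete each one with a SAT solver. Bu, Wu and Xu~\cite{bwx} split the search by maximum degree. Their high-degree case at order 24 has more than six billion inputs. We use none of these computations.

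\paragraph{Averaging.} Appleby~\cite{appleby} studied how much of the sphere can be 010-coloured. Williams and Constantin~\cite{wc} coloured about $89.8\%$ of it and applied a random-rotation argument that they credit to Damian. The covering lemma of Li and Ganesh~\cite{lg} uses a similar average to show that nine bases are necessary. Our use of a random rotation follows these arguments.

\paragraph{Three colours.} Each class of a proper 3-colouring is the set of ones of a 010-colouring. Meyer~\cite{meyer} applied this observation to the colouring of the rational sphere by Godsil and Zaks~\cite{gz}. Labelling a vector by the best of several random directions is a standard rounding step, as in Frieze and Jerrum~\cite{fj}. We have not seen these ideas combined to bound the size of a KS set.

\paragraph{Incidences.} The use of Euler's formula for line arrangements goes back to Melchior~\cite{melchior}. Sz\'ekely~\cite{szekely} bounded incidences by joining consecutive points on each line and counting crossings. Section~\ref{sec:cross} combines his drawing with the usual counts for drawings with at most one crossing per edge~\cite{pt,ch}. The method of that section is not new. We give the proof because we need exact constants in the projective plane.

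\section{The cube labelling}
\label{sec:cube}

\begin{definition}[labelling, clash]
A \emph{labelling} of $V$ is any map $V\to\{1,2,3\}$. A \emph{clash} is an edge whose ends have the same label. The \emph{cube labelling} gives each ray the index of its coordinate of largest absolute value, with ties broken by the lowest index.
\end{definition}

\begin{lemma}[two clashes]\label{lem:two}
Every labelling of a KS set in $\R^3$ has at least two clashes.
\end{lemma}

\begin{proof}
Suppose that a labelling has at most one clash. We choose a label $j$ as follows.
\begin{itemize}
\item If there is no clash, take any $j$.
\item If the clash $uv$ lies in no triangle, take any $j$ other than the label of $u$.
\item If the clash $uv$ lies in a triangle $uvw$, this triangle is unique by Lemma~\ref{lem:basic}. Take $j$ to be the label of $w$. It differs from the label of $u$, because $uw$ is not a clash.
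\end{itemize}
The vertices with label $j$ form an independent set. This set meets every triangle without a clash, since such a triangle carries all three labels. In the third case it also meets $uvw$. So it is the set of ones of a 010-colouring, a contradiction.
\end{proof}

\paragraph{The random rotation.} Rotate $V$ by a uniformly random element of $SO(3)$ and apply the cube labelling. Ties have probability zero. Each rotated vertex $u$ is a uniformly random ray. Given the position of $u$, each neighbour of $u$ is uniform on the projective line $u^\perp$, which has length $\pi$.

After a cyclic permutation of the coordinates and changes of sign, $u$ is spanned by $(1,s,t)$ with $0\le s,t\le1$. These symmetries divide the projective plane into 12 regions of area $\pi/6$. Hence $(s,t)$ has density
\begin{equation}\label{eq:density}
\frac{6}{\pi}\,(1+s^2+t^2)^{-3/2}\qquad\text{on }[0,1]^2 .
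\end{equation}
The rays of $u^\perp$ with the same label as $u$ are spanned by the vectors $(1,-a,-b)$ with $as+bt=1$ and $|a|,|b|<1$. If $s+t\le1$ there are none, and we put $\ell=0$. If $s+t>1$ they form the arc between
\[
A=(t,\,-t,\,s-1)\qquad\text{and}\qquad B=(s,\,t-1,\,-s),
\]
and we let $\ell$ be its length. We have $A\times B=(s+t-1)(1,s,t)$. With $\sigma=1-s$ and $\tau=1-t$, we also have $A\cdot B=1-(\sigma^2-\sigma\tau+\tau^2)\in(0,1]$. Therefore
\begin{equation}\label{eq:ell}
\tan\ell\;\ge\;(s+t-1)\sqrt{1+s^2+t^2}.
\end{equation}
Given the position of $u$, each edge at $u$ is a clash with probability $\ell/\pi$. So every edge is a clash with the same probability
\[
q=\mathbb{E}[\ell]/\pi,
\]
and this number does not depend on $V$.

\begin{lemma}\label{lem:q}
$q<0.0503$.
\end{lemma}

The proof is a calculus estimate, given in full in Appendix~\ref{app:q}. The expected number of clashes is $qe$, so Lemma~\ref{lem:two} gives $qe\ge2$. One round of relabelling improves this slightly.

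\begin{proposition}[edge bound]\label{prop:lower}
Every KS set in $\R^3$ satisfies
\[
qe\;\ge\;2+\frac{k}{800}.
\]
In particular, it has at least 40 orthogonal pairs.
\end{proposition}

\begin{proof}
Call a ray \emph{near-diagonal} if $s+t>7/4$. We use three properties of these rays.
\begin{enumerate}
\item \emph{No two are orthogonal.} Each is spanned by a vector whose coordinates have absolute value in $(3/4,1]$. The inner product of two such vectors has three terms with absolute value in $(9/16,1]$. No one of these terms can cancel the other two.
\item \emph{A random ray is near-diagonal with probability more than $9/800$.} The region $s+t>7/4$ has area $1/32$. By~\eqref{eq:density}, its probability is at least $\frac1{32}\cdot\frac6\pi\cdot3^{-3/2}>0.0114$.
\item \emph{Each has $\ell>50^\circ$.} Here $s^2+t^2>49/32$, so~\eqref{eq:ell} gives $\tan\ell>\frac34\sqrt{81/32}>1.193>\tan50^\circ$.
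\end{enumerate}
After the rotation, let $W$ be the set of near-diagonal vertices of degree 4 or~5. For each $u\in W$, some label occurs on at most one neighbour of $u$. Give $u$ such a label. By property~1 the set $W$ is independent, so these changes affect disjoint sets of edges. Let $X$ be the number of clashes before the changes, and let $X_u$ be the number of those at $u$. Lemma~\ref{lem:two}, applied to the new labelling, gives
\begin{equation}\label{eq:repair}
2\;\le\;X-\sum_{u\in W}(X_u-1).
\end{equation}
Fix a vertex $u$ of degree 4 or 5. Given any near-diagonal position of $u$, property~3 shows that the expectation of $X_u-1$ is
\[
\frac{d_u\,\ell}{\pi}-1\;>\;\frac{4\cdot50}{180}-1=\frac19 .
\]
By property~2, the vertex $u$ contributes more than $1/800$ to the expectation of the sum in~\eqref{eq:repair}. Taking expectations gives $2\le qe-k/800$. Finally $39q<2$ by Lemma~\ref{lem:q}, so $e\ge40$.
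\end{proof}

\section{The crossing count}
\label{sec:cross}

We now bound $e$ from above. We use a standard consequence of Euler's formula~\cite{mt}. A simple graph on $N\ge1$ vertices, drawn in the projective plane without crossings, has at most $3(N-1)$ edges. If it is bipartite, it has at most $2(N-1)$ edges.

\begin{proposition}\label{prop:upper}
Let $V$ be a nonempty finite set of rays in $\R^3$ whose orthogonality graph has minimum degree at least~3. Then
\[
24e+2(n-k)\;\le\;n^2+33n-14 .
\]
\end{proposition}

\begin{proof}
\emph{The drawing.} Draw the $n$ points of $V$ and the $n$ lines $u^\perp$, $u\in V$, in the projective plane. The line $u^\perp$ contains exactly $d_u$ points of $V$, and they cut it into $d_u$ arcs. There are $m=2e$ arcs in all. Two points lie on only one line, and $d_u\ge3$, so the arcs are the edges of a simple graph on $V$.

Let $c$ be the number of pairs of arcs that cross. It equals the number of pairs of lines that meet outside $V$. A point $u\in V$ lies on exactly $d_u$ of the lines, so
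\begin{equation}\label{eq:c}
c=\binom n2-\sum_{u\in V}\binom{d_u}{2}.
\end{equation}

\emph{A lower bound on $c$.} While some arc crosses at least two remaining arcs, delete one such arc. Suppose that $m'$ arcs and $c'$ crossing pairs remain at the end. Then
\[
c\ge2(m-m')+c'.
\]
Each remaining arc crosses at most one other. If we remove one arc from each crossing pair, no crossing is left. Hence
\[
m'-c'\le3(n-1).
\]
Two arcs that cross have four distinct ends, because their lines meet only once. Place a new vertex at each of the $c'$ crossings, and join it to these four ends along the two arcs. The result is a simple bipartite graph with no crossings, $n+c'$ vertices and $4c'$ edges. So $4c'\le2(n+c'-1)$, that is,
\[
c'\le n-1 .
\]
The three inequalities give
\[
c\;\ge\;2m-6(n-1)-c'\;\ge\;2m-7(n-1).
\]

\emph{The comparison.} Substitute~\eqref{eq:c} and $m=\sum_u d_u$, and multiply by two:
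\[
\sum_{u\in V}d_u(d_u+3)\;\le\;(n-1)(n+14).
\]
Now $d(d+3)=12d-20+(d-4)(d-5)$. The last product is zero for $d\in\{4,5\}$ and at least 2 for every other integer $d$. So the left side is at least $24e-20n+2(n-k)$, and the claim follows.
\end{proof}

\section{Results}
\label{sec:results}

The two propositions answer two questions.
\textbf{RQ1:} Which orders do they exclude?
\textbf{RQ2:} What do they say about the other orders below 25?

\subsection{\texorpdfstring{RQ1: every KS set in $\R^3$ has at least 20 vectors}{RQ1: every KS set in R3 has at least 20 vectors}}
\label{sec:main}

\begin{theorem}[Search-free lower bound]\label{thm:main}
Every Kochen--Specker set in $\R^3$ has at least 20 vectors.
\end{theorem}

\begin{proof}
Take a KS set of minimum order, and suppose that $n\le19$. Proposition~\ref{prop:lower} gives $e\ge40$. By Lemma~\ref{lem:basic}, Proposition~\ref{prop:upper} applies, so
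\[
960+2(n-k)\;\le\;24e+2(n-k)\;\le\;n^2+33n-14 .
\]
The right side is at most 904 for $n\le18$, and it equals 974 for $n=19$. Hence $n=19$, $e=40$ and $k\ge12$. Proposition~\ref{prop:lower} now gives $40q\ge2.015$. Lemma~\ref{lem:q} gives $40q<2.012$, a contradiction.
\end{proof}

\subsection{RQ2: orders 20--24 reduce to exactly two clashes}
\label{sec:rest}

\begin{table}[ht]
\caption{The largest $e$ that Proposition~\ref{prop:upper} allows, and the resulting upper bound on the expected number of clashes before relabelling.}
\label{tab:orders}
\centering\small
\begin{tabular}{lccccccc}
\toprule
order $n$ & $\le18$ & 19 & 20 & 21 & 22 & 23 & 24\\
\midrule
$e$ at most & 37 & 40 & 43 & 46 & 49 & 53 & 56\\
$qe$ less than & 1.862 & 2.012 & 2.163 & 2.314 & 2.465 & 2.666 & 2.817\\
excluded here & yes & yes & no & no & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

The searches of~\cite{lg,bwx} show that the sets in the next statement do not exist. The statement records what our argument proves about them without a search.

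\begin{proposition}\label{prop:rest}
Suppose that a KS set of minimum order in $\R^3$ has at most 24 vectors. Then $40\le e\le56$. Its orthogonality graph can be made 3-colourable by deleting two edges, but not by deleting one.
\end{proposition}

\begin{proof}
Propositions~\ref{prop:lower} and~\ref{prop:upper} give the bounds on $e$. Since $56q<3$, some rotation has at most two clashes. Lemma~\ref{lem:two} shows that no labelling has fewer.
\end{proof}

\section{Limitations}
\label{sec:limits}

Table~\ref{tab:evidence} states the status of each claim.

\begin{table}[ht]
\caption{What this paper proves about KS sets in $\R^3$.}
\label{tab:evidence}
\centering\small
\begin{tabularx}{\linewidth}{lX}
\toprule
claim & status\\
\midrule
at least 40 orthogonal pairs & proved (Proposition~\ref{prop:lower} and Appendix~\ref{app:q})\\
at least 20 vectors & proved (Theorem~\ref{thm:main})\\
at least 25 vectors & \textbf{not proved here}; known by computer search~\cite{lg,bwx}\\
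\bottomrule
\end{tabularx}
\end{table}

\begin{itemize}
\item \textbf{The missing step.} By Proposition~\ref{prop:rest}, the bound of 25 would follow from an edge bound of 57. It would also follow from a version of Lemma~\ref{lem:two} with three clashes for orders up to 24. We have no search-free proof of either statement.
\item \textbf{Other labellings.} Replacing the cube is not enough on its own. The 13 rays with coordinates in $\{0,\pm1\}$ have 24 orthogonal pairs. A 010-colouring of them selects at most one of the four cube diagonals~\cite{yo}, so every labelling of them has a clash. Thus every measurable labelling of the projective plane has clash probability at least $1/24$. The inequality $qe\ge2$ can then give at best $e\ge48$, which does not exclude order 22 in Table~\ref{tab:orders}.
\item \textbf{Real vectors only.} Both the value of $q$ and the crossing count depend on real geometry. We claim nothing about $\mathbb{C}^3$.
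\end{itemize}

\section{Conclusion}

Two counts exclude all KS sets in $\R^3$ with at most 19 vectors. A KS set needs many orthogonal pairs, because every position of a cube must produce two clashes. A small set has few orthogonal pairs, because many pairs of its lines must meet outside the set. For orders 20--24 the same counts leave only graphs that are two edges away from being 3-colourable. Excluding these without a search remains open.

\section*{Use of AI}
An AI system found the argument and wrote this paper. No code was run, and the proof has not been checked in a proof assistant.

\appendix
\section{Proof of the clash estimate}
\label{app:q}

We prove Lemma~\ref{lem:q}. By~\eqref{eq:density}, $q=6I/\pi^2$. Here $I$ is the integral of $\ell$, with respect to spherical area, over the rays $u$ spanned by $(1,s,t)$ with $s,t<1<s+t$.

\paragraph{Step 1: use the ends of the arc as coordinates.} Scale $A$ and $B$ to unit length, and let $C=(1,-1,-1)/\sqrt3$. The point $A$ lies on the great-circle arc from $C$ to $(1,-1,0)/\sqrt2$. The point $B$ lies on the arc from $C$ to $(1,0,-1)/\sqrt2$. Both arcs have length $\theta=\arctan(1/\sqrt2)$, and they meet at $C$ at an angle of $120^\circ$. So
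\[
A=C\cos\alpha+E_1\sin\alpha,\qquad B=C\cos\beta+E_2\sin\beta,
\]
where $E_1,E_2$ are fixed unit vectors orthogonal to $C$, with $E_1\cdot E_2=-\frac12$. The map $(s,t)\mapsto\bigl(\frac{1-s}{t},\frac{1-t}{s}\bigr)$ is a bijection from our region onto $(0,1)^2$. Hence $(\alpha,\beta)$ runs once over $(0,\theta)^2$, and
\begin{equation}\label{eq:cos}
\cos\ell=\cos\alpha\cos\beta-\tfrac12P,\qquad\text{where }P=\sin\alpha\sin\beta .
\end{equation}
Represent $u$ by the unit vector $A\times B/\sin\ell$, and write subscripts for partial derivatives. Differentiating $u\cdot A=u\cdot B=0$ gives
\[
(u_\alpha\times u_\beta)\cdot(A\times B)=(u_\alpha\cdot A)(u_\beta\cdot B)=(u\cdot A_\alpha)(u\cdot B_\beta).
\]
Also $|u\cdot A_\alpha|\sin\ell=|\det(C,E_1,B)|=\frac{\sqrt3}2\sin\beta$, and in the same way $|u\cdot B_\beta|\sin\ell=\frac{\sqrt3}2\sin\alpha$. Since $u_\alpha\times u_\beta$ is parallel to $u$, the area element is
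\[
|u_\alpha\times u_\beta|\,d\alpha\,d\beta=\frac{3P}{4\sin^3\ell}\,d\alpha\,d\beta .
\]

\paragraph{Step 2: integrate by parts.} Put $x=\tan\alpha$, $y=\tan\beta$ and $D=x^2+xy+y^2+\frac34x^2y^2$. By~\eqref{eq:cos}, $\sin^2\ell=D\cos^2\alpha\cos^2\beta$. Differentiating~\eqref{eq:cos} in each variable and multiplying the results gives
\begin{equation}\label{eq:first}
\ell_\alpha\ell_\beta=\frac{(x+y/2)(y+x/2)}{D}
=\frac12+\frac34\cdot\frac{xy(1-xy/2)}{D}
=\frac12+\frac{3P\cos\ell}{4\sin^2\ell}.
\end{equation}
The mixed derivative of~\eqref{eq:cos} is $-\ell_\alpha\ell_\beta\cos\ell-\ell_{\alpha\beta}\sin\ell=\frac34P-\frac12\cos\ell$. With~\eqref{eq:first}, it gives $-\ell_{\alpha\beta}=3P/(4\sin^3\ell)$. So the integrand of $I$ is
\[
-\ell\,\ell_{\alpha\beta}=\ell_\alpha\ell_\beta-(\ell^2/2)_{\alpha\beta}.
\]
The squared distance $\ell^2$ is smooth on the closed square $[0,\theta]^2$. At the corners, $\ell(0,0)=0$, $\ell(\theta,0)=\ell(0,\theta)=\theta$ and $\ell(\theta,\theta)=\pi/3$. Thus $(\ell^2/2)_{\alpha\beta}$ has integral $\pi^2/18-\theta^2$, and
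\begin{equation}\label{eq:I}
I=\frac32\theta^2-\frac{\pi^2}{18}+\frac34J,\qquad
J=\int_0^{1/\sqrt2}\!\!\int_0^{1/\sqrt2}\frac{xy(1-xy/2)}{D\,(1+x^2)(1+y^2)}\,dx\,dy .
\end{equation}

\paragraph{Step 3: reduce to one variable.} By symmetry, $J$ is twice the integral over $y<x$. Substitute $y=rx$ and $w=x^2$. With $p=1+\frac34w$, we get
\begin{equation}\label{eq:H}
J=\int_0^{1/2}H(w)\,dw,\qquad
H(w)=\int_0^1\frac{r(1-rw/2)}{(1+w)(1+r+pr^2)(1+wr^2)}\,dr .
\end{equation}
The last integrand equals
\[
\frac{2}{(1+w)(4+w)}\left(\frac{2pr-w}{1+r+pr^2}+\frac{w-2wr}{1+wr^2}\right).
\]
Put $z=\sqrt{(1+w)/3}$. Then $\int_0^1 dr/(1+r+pr^2)=\frac{2}{3z}\arctan z$, and so
\[
H(w)=\frac{2}{(1+w)(4+w)}\left(\ln\frac{3(4+w)}{4(1+w)}+\sqrt w\,\arctan\sqrt w-2z\arctan z\right).
\]

\paragraph{Step 4: Simpson's rule gives an upper bound.} Fix $r\in[0,1]$. As a function of $w\in[0,\frac12]$, the integrand that defines $H$ in~\eqref{eq:H} is a product of four factors. One is affine, non-negative and non-increasing. The other three are reciprocals of positive, non-decreasing affine functions. Each factor $g$ therefore satisfies $(-1)^jg^{(j)}\ge0$ for all $j\ge0$. By the Leibniz rule, so does the product. Hence $H^{(4)}\ge0$.

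Simpson's formula with remainder gives, for some $\xi\in(0,\frac12)$,
\[
J=\frac{H(0)+4H(\frac14)+H(\frac12)}{12}-\frac{H^{(4)}(\xi)}{90\cdot4^5}
\;\le\;\frac{H(0)+4H(\frac14)+H(\frac12)}{12}.
\]
To five decimal places, $\theta=0.61548$, $\arctan\frac12=0.46365$ and $\arctan\sqrt{5/12}=0.57320$. To the same accuracy, $\ln3=1.09861$, $\ln\frac{51}{20}=0.93609$ and $\ln\frac94=0.81093$. These values give
\begin{align*}
H(0)&=\tfrac12\ln3-\tfrac{\pi}{6\sqrt3}<0.2471,\\
H(\tfrac14)&=\tfrac{32}{85}\Bigl(\ln\tfrac{51}{20}+\tfrac12\arctan\tfrac12-\sqrt{\tfrac53}\,\arctan\sqrt{\tfrac5{12}}\Bigr)<0.1612,\\
H(\tfrac12)&=\tfrac{8}{27}\Bigl(\ln\tfrac94-\tfrac{\theta}{\sqrt2}\Bigr)<0.1114 .
\end{align*}
So $\frac34J<1.0033/16<0.06271$. Also $\frac32\theta^2-\frac{\pi^2}{18}<0.01993$. By~\eqref{eq:I}, $I<0.08264$. Since $6/\pi^2<0.608$, we conclude that
\[
q<0.608\cdot0.08264<0.0503. \tag*{$\square$}
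\]

\end{document}
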